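\documentclass[12pt,a4paper]{article}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\theoremstyle{plain}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\newcommand{\Cone}{\mathcal{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\g}{\mathfrak{g}}
\newcommand{\rb}{\partial_{\mathrm{r}}}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\sspan}{span}
\DeclareMathOperator{\dist}{dist}

\title{A short proof of Podobryaev's theorem\\ on sub-Lorentzian extremals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A theorem of A.\,V.~Podobryaev describes the causal type of extremals for a left-invariant problem on a Lie group given by a cone and an antinorm. We obtain this description from a single inequality, without finding the maximizers of the Hamiltonian. The argument also shows that the light-like alternative for normal extremals never occurs. As a consequence, the closing clause of the original statement, on strict abnormality, is false if read literally, and we prove it in a corrected form.
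\end{abstract}

\section{\label{sec-introduction}Introduction}

Many left-invariant sub-Lorentzian problems have by now been treated by methods of optimal control. For the Heisenberg group this was done by M.~Grochowski~\cite{grochowski} and by Yu.\,L.~Sachkov and E.\,F.~Sachkova~\cite{sachkov-sachkova}, and for the group $\mathrm{SU}(1,1)$ by E.~Grong and A.~Vasil'ev~\cite{grong-vasilev}. A.\,V.~Podobryaev~\cite[Th.~1]{podobryaev} considered any Lie group, any closed convex salient cone, and any continuous antinorm whose dual function is again an antinorm. By his theorem, the causal type is constant along a normal trajectory, and a velocity of an abnormal trajectory is light-like unless it is a velocity of a sub-Riemannian abnormal trajectory.

The proof in~\cite{podobryaev} rests on six lemmas of convex analysis. It studies the cone formed by the maximizers of a covector on the antispheres, finds the control for each position of the covector relative to the dual cone, and then excludes jumps between the cases by connectedness.

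We show that the control need not be found at all. Along a normal extremal the maximum condition says that the dual antinorm of the covector is at least~$1$. So the covector is interior to the dual cone, and this forces the velocity to be time-like. The only geometry involved is that a linear function with an interior maximum is constant, and the same fact settles the abnormal case. Our single lemma serves a different purpose. It justifies a step that is stated in~\cite{podobryaev} without argument: the passage from a covector that annihilates the cone at some instant to an actual sub-Riemannian abnormal trajectory.

One clause of the original theorem cannot be proved as written. It says that light-like arcs are not strictly abnormal, and with the definitions of~\cite{podobryaev} this fails already on the Minkowski plane (Example~\ref{ex-minkowski}). We prove instead that these arcs satisfy the equations and the light-like alternative which the theorem lists for normal trajectories. All other assertions are proved under the original hypotheses.

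The closest work besides~\cite{podobryaev} is due to E.\,A.~Ladeishchikov, L.\,V.~Lokutsievskiy and N.\,V.~Prilepin~\cite[\S~10]{llp}. For antinorms on a plane they express the normal maximum condition through the dual unit ball, and they separate the extremals of their two- and three-dimensional problems into time-like normal and light-like abnormal ones. Our starting inequality is this form of the maximum condition in arbitrary dimension. The same separation appears for a family of quadratic antinorms in~\cite[Prop.~1]{podobryaev-sl2}. It is not valid in general, since an abnormal trajectory can change its causal type~\cite{sachkov-martinet}. As for our lemma, abnormal curves of analytic distributions are usually handled by subanalytic stratifications, see A.~Belotto da Silva, A.~Parusi\'nski and L.~Rifford~\cite{bpr}. We use instead a classical device of algebraic geometry and differential algebra, the ideal of a point over a countable ring of coefficients (cf.~\cite{seidenberg}).

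Section~\ref{sec-problem-statement} fixes the problem and the notation. The theorem is stated and proved in Section~\ref{sec-extremal-trajectories}. Section~\ref{sec-crl-ex} contains a corollary and two examples, none of which is needed for the proof.

\section{\label{sec-problem-statement}Problem statement}

We keep the setting of~\cite{podobryaev}. For a closed convex cone $\Cone$ in a real vector space $V$ of finite dimension, $\ri\Cone$ is its interior in $\sspan\Cone$, and $\rb\Cone = \Cone \setminus \ri\Cone$. The cone is \emph{salient} if it contains no line.

\begin{definition}
\label{def-antinorm}
A concave positively homogeneous function $\alpha : V \to \R \cup \{-\infty\}$ is an \emph{antinorm} associated with $\Cone$ if it is positive on $\ri\Cone$, zero on $\rb\Cone$, and equal to $-\infty$ outside $\Cone$. It is \emph{continuous} if its restriction to $\Cone$ is.
\end{definition}

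Let $G$ be a real finite-dimensional Lie group with Lie algebra $\g$ and left shifts $L_g$. A closed convex cone $\Cone \subset \g$ with a continuous antinorm $\alpha$ gives the problem
\begin{equation}
\label{eq-problem}
\dot g(t) = L_{g(t)*}u(t), \qquad g(0) = \id, \quad g(t_1) = g_1, \qquad \int_0^{t_1} \alpha(u(t))\,dt \to \max.
\end{equation}
Here $g_1 \in G$ is given, $t_1$ is free, the curve $g$ is Lipschitz, and $u \in L^\infty([0,t_1], \Cone \setminus 0)$.

\begin{definition}
\label{def-causal}
Vectors of $L_{g*}\ri\Cone$ are \emph{time-like} and vectors of $L_{g*}\rb\Cone$ are \emph{light-like}. A trajectory has one of these types if its velocities do. Since controls are defined up to a null set, all statements about velocities refer to almost all $t$.
\end{definition}

\section{\label{sec-extremal-trajectories}Extremal trajectories}

\begin{definition}
\label{def-dual}
The \emph{dual cone} and the \emph{dual function} are
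$$
\Cone^\vee = \{p \in \g^* \mid p|_\Cone \leqslant 0\}, \qquad
\alpha^\vee(p) = -\sup_{\alpha(v) = 1} \langle p, v \rangle.
$$
We put $S_c^\vee = \{p \in \g^* \mid \alpha^\vee(p) = c\}$.
\end{definition}

Two textbook facts will be used: $\Cone^{\vee\vee} = \Cone$ for a closed convex cone~\cite[Th.~14.1]{rockafellar}, and a concave function is continuous on the relative interior of the set where it is finite~\cite[Th.~10.1]{rockafellar}.

Identify $T^*G$ with $G \times \g^*$ by left shifts, and set
$$
H_u(g,h) = \langle h, u \rangle, \qquad H_u^\nu = H_u + \nu\alpha(u), \qquad \nu \in \{0,1\}.
$$

\begin{definition}
\label{def-extremal}
An \emph{extremal} with control $u \in L^\infty([0,t_1], \Cone \setminus 0)$, $t_1 > 0$, is a Lipschitz solution $(g(t), h(t))$ of the Hamiltonian system of $H^\nu_{u(t)}$ such that $(h,\nu) \neq 0$ and, for almost all $t$,
\begin{equation}
\label{eq-max}
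\langle h(t), v \rangle + \nu\alpha(v) \leqslant 0 \quad \text{for all } v \in \Cone \setminus 0, \quad \text{with equality at } v = u(t).
\end{equation}
The extremal and its \emph{trajectory} $g$ are \emph{normal} if $\nu = 1$ and \emph{abnormal} if $\nu = 0$. An abnormal trajectory that is not also normal is \emph{strictly abnormal}.
\end{definition}

This is \cite[Def.~5]{podobryaev}: condition~\eqref{eq-max} says that $u(t)$ maximizes the Hamiltonian and that the maximum is zero.

Let $D = \sspan\Cone$, and let $D^\perp \subset \g^*$ be its annihilator. Extend a basis $e_1, \dots, e_r$ of $D$ to a basis $e_1, \dots, e_n$ of $\g$. The coordinates $h_i = \langle\,\cdot\,, e_i\rangle$ on $\g^*$ have Poisson brackets $\{h_j, h_i\} = \langle\,\cdot\,, [e_j, e_i]\rangle$. For $u(t) \in D$ the Hamiltonian system of $H_{u(t)}$ is~\cite[\S~18.3]{agrachev-sachkov}
\begin{equation}
\label{eq-system}
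\dot g = L_{g*}u, \qquad \dot h_i = \{H_u, h_i\} = \sum_{j=1}^r u_j \{h_j, h_i\}, \quad i = 1, \dots, n.
\end{equation}
A \emph{sub-Riemannian abnormal trajectory} of the distribution $L_{g*}D$ is the component $g$ of a solution of~\eqref{eq-system} with $u(t) \in D$ and $h(t) \in D^\perp \setminus 0$ on a whole time interval.

\begin{theorem}[{cf.~\cite[Th.~1]{podobryaev}}]
\label{th-main}
Let the closed convex cone $\Cone$ in problem~\eqref{eq-problem} be salient, and let $\alpha^\vee$ be an antinorm associated with $\Cone^\vee$. Then each extremal solves system~\eqref{eq-system}, with $u(t)$ maximizing $H_v^\nu(g(t),h(t))$ over $v \in \Cone \setminus 0$. Consider the conditions
\begin{enumerate}
\item[\textup{(a)}] the trajectory is time-like and $h(t) \in S_1^\vee$ for all $t$\textup{;}
\item[\textup{(b)}] the trajectory is light-like and $h(t) \in S_0^\vee$ for all $t$.
\end{enumerate}

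\textup{(1)} A normal extremal satisfies \textup{(a)} or \textup{(b)}. In fact, it always satisfies \textup{(a)}.

\textup{(2)} Almost every velocity of an abnormal trajectory is light-like or is a velocity of a sub-Riemannian abnormal trajectory of the distribution $L_{g*}D$. Moreover, $h(t) \in S_0^\vee$ for all $t$, so each light-like arc satisfies \textup{(b)}.
\end{theorem}

\begin{remark}
\label{rem-strict}
In~\cite{podobryaev} part~(2) ends with the claim that light-like arcs are not strictly abnormal. If solutions of type~(b) are counted as normal by convention, this is the last assertion above. With Definition~\ref{def-extremal}, however, part~(1) shows that every light-like abnormal arc \emph{is} strictly abnormal. The discrepancy arises because the proof in~\cite{podobryaev} assigns a maximizing control to covectors $p \in S_0^\vee$ when $\nu = 1$. For such $p$ there is $v$ with $\alpha(v) = 1$ and $\langle p, v \rangle > -1$, so the Hamiltonian is unbounded above on the ray through $v$.
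\end{remark}

The following lemma enters only in the last line of the proof of the theorem.

\begin{lemma}
\label{lemma-abnormal}
Let $(g,h)$ solve~\eqref{eq-system} with a control $u(t) \in D$. For almost every $t$ such that $h(t) \in D^\perp \setminus 0$, the vector $\dot g(t)$ is a velocity of a sub-Riemannian abnormal trajectory.
\end{lemma}

\begin{proof}
Let $R$ be the ring of polynomials on $\g^*$ generated by $1, h_1, \dots, h_n$ and the structure constants of $\g$. It is countable and stable under the derivations $\{h_j, \,\cdot\,\}$. For each $f \in R$, the zeros of $f(h(t))$ at which it has a nonzero derivative are isolated, hence at most countable. Discard all these instants, and those where~\eqref{eq-system} fails. Fix a remaining $t$ with $p = h(t) \in D^\perp \setminus 0$, and put $I = \{f \in R \mid f(p) = 0\}$. Then $x = u(t) \in D = \R^r$ solves the linear system
\begin{equation}
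\label{eq-linear}
\sum_{j=1}^r x_j \{h_j, f\}(p) = 0, \qquad f \in I.
\end{equation}
Its coefficients lie in the ring $\{f(p) \mid f \in R\} \subset \R$. By Gaussian elimination and clearing denominators, its real solution space has a basis with entries in this ring. Thus $u(t) = \sum_a \mu_a w^a(p)$, where $\mu_a \in \R$, $w^a \in R^r$, and each $w^a(p)$ solves~\eqref{eq-linear}.

The last condition means that the vector field $Y_a = \sum_j w^a_j \{h_j, \,\cdot\,\}$ maps $I$ into $I$. So $Y = \sum_a \mu_a Y_a$ preserves the real span of $I$, and $(Y^m f)(p) = 0$ for all $f \in I$ and $m \geqslant 0$. The integral curve $k(s)$ of the polynomial field $Y$ with $k(0) = p$ is analytic, so every $f \in I$ vanishes along it. As $h_1, \dots, h_r \in I$, we get $k(s) \in D^\perp \setminus 0$ for small $|s|$. This curve solves the second equation of~\eqref{eq-system} with the control $v(s) = \sum_a \mu_a w^a(k(s))$, and $v(0) = u(t)$. The solution of $\dot\gamma = L_{\gamma*}v$, $\gamma(0) = g(t)$, is the required trajectory.
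\end{proof}

\begin{proof}[Proof of Theorem~\textup{\ref{th-main}}]
The term $\nu\alpha(u)$ is constant on $T^*G$, so $H_u^\nu$ and $H_u$ have the same Hamiltonian system~\eqref{eq-system}. Since $h$ is continuous, the inequality in~\eqref{eq-max} holds for all $t$. By Definition~\ref{def-dual} it gives
\begin{equation}
\label{eq-key}
h(t) \in \Cone^\vee, \qquad \alpha^\vee(h(t)) \geqslant \nu \qquad \text{for all } t.
\end{equation}
A linear function that is nonpositive on a cone and zero at a point of its relative interior has a local maximum on the span of the cone, so it vanishes on that span. Hence, for $p \in \Cone^\vee$ and $u \in \Cone \setminus 0$,
\begin{equation}
\label{eq-orthogonal}
\langle p, u \rangle = 0 \quad \Longrightarrow \quad p \in \rb\Cone^\vee \quad \text{and} \quad \bigl(u \in \rb\Cone \ \text{ or } \ p \in D^\perp\bigr).
\end{equation}
Indeed, if $u \in \ri\Cone$, then $p$ vanishes on $D$. If $p$ were in $\ri\Cone^\vee$, then $u$ would vanish on $\Cone^\vee$, and $\Cone = \Cone^{\vee\vee}$ would contain the line $\R u$.

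\medskip
(1) Let $\nu = 1$. The antinorm $\alpha^\vee$ is zero on $\rb\Cone^\vee$, so~\eqref{eq-key} gives $h(t) \in \ri\Cone^\vee$ for all $t$. By~\eqref{eq-max} and~\eqref{eq-orthogonal},
$$
\alpha(u(t)) = -\langle h(t), u(t) \rangle > 0 \qquad \text{for almost all } t.
$$
Thus the trajectory is time-like. Taking $v = u(t)/\alpha(u(t))$ in Definition~\ref{def-dual} gives $\alpha^\vee(h(t)) \leqslant 1$. So $\alpha^\vee(h(t)) = 1$ almost everywhere, and hence everywhere, since $\alpha^\vee$ is continuous on $\ri\Cone^\vee$.

\medskip
(2) Let $\nu = 0$. Now $\langle h(t), u(t) \rangle = 0$ for almost all $t$. By~\eqref{eq-orthogonal}, $h(t)$ lies in the closed set $\rb\Cone^\vee = S_0^\vee$ for almost all $t$, hence for all $t$. Also $h(t) \neq 0$, because $h$ is a nonzero solution of a linear differential equation. So by~\eqref{eq-orthogonal}, for almost all $t$ the velocity is light-like or $h(t) \in D^\perp \setminus 0$. In the latter case Lemma~\ref{lemma-abnormal} applies.
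\end{proof}

\begin{remark}
\label{rem-compare}
The standard implication~\eqref{eq-orthogonal} corresponds to Lemmas~1 and~5 of~\cite{podobryaev}. The other lemmas of that paper have no counterpart here. Continuity of $\alpha$ was not used.
\end{remark}

\section{\label{sec-crl-ex}Corollaries and examples}

\begin{corollary}
\label{crl-contact}
In the situation of Theorem~\textup{\ref{th-main}}, suppose that $D = \g$, or that $\dim G = 3$ and the distribution $L_{g*}D$ is contact. Then an extremal trajectory is normal exactly when it is time-like, and abnormal exactly when it is light-like.
\end{corollary}

\begin{proof}
By Theorem~\ref{th-main} it suffices to exclude nonconstant sub-Riemannian abnormal trajectories. In the first case $D^\perp = 0$. In the second we may take $e_3 = [e_1, e_2]$, so that $\dot h_1 = -u_2 h_3$ and $\dot h_2 = u_1 h_3$. Then $h_1 \equiv h_2 \equiv 0$ and $h_3 \neq 0$ force $u = 0$.
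\end{proof}

The first example checks Remark~\ref{rem-strict} directly.

\begin{example}
\label{ex-minkowski}
Take the Minkowski plane in null coordinates: $G = \R^2$, $\Cone = \{u_1, u_2 \geqslant 0\}$, $\alpha(u) = \sqrt{u_1 u_2}$. By the inequality of arithmetic and geometric means, $\alpha^\vee(h) = 2\sqrt{h_1 h_2}$ on $\Cone^\vee = \{h_1, h_2 \leqslant 0\}$, so the hypotheses of Theorem~\ref{th-main} hold. The light-like trajectory $g(t) = (t, 0)$ is abnormal, with $h = (0,-1)$. For $\nu = 1$ condition~\eqref{eq-max} would require $h_1 = 0$ and $h_2 + \sqrt{v_1} \leqslant 0$ for all $v_1 \geqslant 0$, which is impossible. So this trajectory is strictly abnormal.
\end{example}

The second example explains why Lemma~\ref{lemma-abnormal} requires a proof.

\begin{example}
\label{ex-cantor}
Let $\g$ have the basis $e_1, \dots, e_5$ with nonzero brackets
$$
[e_2, e_1] = -[e_3, e_1] = e_4, \qquad [e_2, e_4] = -[e_3, e_4] = e_5.
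$$
Let $\Cone$ be the cone generated by $e_1, e_2, e_3$, and let $\alpha(u) = (u_1 u_2 u_3)^{1/3}$. Then $\alpha^\vee(h) = 3|h_1 h_2 h_3|^{1/3}$ on $\Cone^\vee$, which is an antinorm. The equations for the covector are
$$
\dot h_1 = (u_2 - u_3) h_4, \qquad \dot h_3 = -\dot h_2 = u_1 h_4, \qquad \dot h_4 = (u_2 - u_3) h_5, \qquad \dot h_5 = 0.
$$
Take a closed nowhere dense set $K \subset [0,1]$ of positive measure, with indicator function $\chi_K$, and put $x(t) = \dist(t, K)$. Since $|\dot x| \leqslant 1$ and $x\chi_K = 0$, the formulas
$$
u = (\chi_K,\ 2 + \dot x,\ 2), \qquad h = (-x^2/2,\ 0,\ 0,\ -x,\ -1)
$$
define an abnormal extremal. Its velocity is time-like almost everywhere on $K$, and $h(t) \in D^\perp$ only for $t \in K$. As $K$ contains no interval, the sub-Riemannian abnormal trajectories of part~(2) cannot be obtained by restricting this extremal to an arc.
\end{example}

\end{document}
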